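# How Often the Sharpness of Linear Networks Can Reverse with Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

For whitened inputs and exactly fitted one-hot labels, the sharpness of a balanced deep linear network increases with the largest class proportion. On raw inputs, experiments show an erratic dependence instead. In this work, we determine how erratic it can be. We fix the classes, vary only their proportions, and show that the sharpness can approximate *any* positive continuous curve, even when one linear map fits every label almost exactly. We then count how many times the sharpness can swing up and down when the input covariance has condition number at most $\kappa$. For swings by any fixed factor, the maximum over all datasets and dimensions is $\Theta(\ln^2\kappa)$. For swings by a sufficiently large constant factor, it is $(1+o(1))\ln^2\kappa/\pi^2$. We also obtain the sharp count when the imbalance ratio is limited.

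## 1 Introduction

The largest eigenvalue of the Hessian, or sharpness, limits the step sizes at which a minimizer is stable [1], so one would like to predict it from simple statistics of the data. Singh, Monzio Compagnoni and Orvieto [2] give such a prediction for classification with MSE loss. With unit-variance whitened inputs and zero loss, a balanced linear network of depth $L$ has sharpness $L\alpha^{1-1/L}$, where $\alpha$ is the largest class proportion. In their experiments, the trend survives unbalanced initialization and Tanh activations, but disappears on raw inputs [2, Figure 7]. We ask how much of this law any theory for raw inputs could retain.

Earlier analyses of anisotropic inputs treat one dataset at a time. Sharpness is bounded in [3, 4, 5], and Fang, Calhoun and Bi [6] compute it exactly at both the balanced and the flattest minimizers. Their formula is our starting point, but it does not say how the sharpness moves as the class proportions change. That question is studied empirically in [7], for the output-layer Hessian trace.

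Our examples are closest in spirit to the prescribed generalization curves of [8]. The counting uses two classical tools, Jensen's formula and the link between the length of a curve and the zeros of its random projections [9]. The resulting scale $\kappa\approx e^{\pi\sqrt N}$ for $N$ swings is of the root-exponential type familiar from rational approximation [10].

## 2 Setup

Fix a depth $L\ge2$ and a number of classes $C\ge2$. A *sweep* consists of $C$ finite lists of inputs in $\mathbb R^d$. List $c$ has label $e_c\in\mathbb R^C$, mean $\mu_c$ and second-moment matrix $M_c$. We assume that the inputs span $\mathbb R^d$ and that some mean is nonzero.

For $\alpha\in[1/C,1)$, the average $\mathbb E_\alpha$ gives weight $\alpha$ to class 1 and divides the remainder equally among the other classes. This is the protocol of [2] without subsampling noise; a rational $\alpha$ is realized by repeating samples. The network has hidden widths at least $C$, and its loss is
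$$\mathcal L(W_{1:L})=\tfrac12\,\mathbb E_\alpha\|W_L\cdots W_1x-y\|^2 .$$

Let $\Sigma=\mathbb E_\alpha xx^\top$ be the uncentered input covariance, and let $T=\Sigma^{-1}\mathbb E_\alpha xy^\top$ be the ordinary least-squares (OLS) solution. The *imbalance ratio* is $t=e^u=(C-1)\alpha/(1-\alpha)\ge1$. With $A=M_1$, $B=\sum_{c\ge2}M_c$ and $S(u)=e^uA+B$, we have
$$\Sigma=\frac{S(u)}{e^u+C-1},\qquad T(u)=S(u)^{-1}\,[\,e^u\mu_1,\ \mu_2,\ \dots,\ \mu_C\,]. \tag{1}$$
In particular, $\ln\|\Sigma\|_2$ is 1-Lipschitz in $u$.

### 2.1 Computing the Sharpness

**Assumption 1.** The network implements the OLS solution, $W_L\cdots W_1=T^\top$, and is strongly balanced, i.e. $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}$ for all $\ell<L$.

This holds whenever gradient flow reaches a global minimizer from a balanced initialization [11]. By [6, Proposition 7(i)], whose loss is twice ours, all such networks have sharpness
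$$\lambda(\alpha)=\|T\|_2^{2-2/L}\,\lambda_{\max}\big(\Sigma^{1/2}H\Sigma^{1/2}\big),\qquad H=I+\sum_{k=1}^{L-1}\left(\frac{TT^\top}{\|T\|_2^2}\right)^{k/L}. \tag{2}$$
Since $I\preceq H\preceq LI$, this contains the two-sided bound of [2]:
$$1\le\frac{\lambda}{\|\Sigma\|_2\|T\|_2^{2-2/L}}\le L. \tag{3}$$

For $\rho>1$, a *$\rho$-zigzag* is a sequence $\alpha_0<\dots<\alpha_N$ along which the ratios $\lambda(\alpha_k)/\lambda(\alpha_{k-1})$ are alternately above $\rho$ and below $1/\rho$. We call its $N$ steps *swings*.

### 2.2 Whitened Inputs

If the inputs are replaced by $\Sigma^{-1/2}x$ at each $\alpha$, then (2) becomes $\lambda=L\gamma^{1-1/L}$, where $\gamma=\|\Sigma^{1/2}T\|_2^2$. We always have $\gamma\le\alpha$, because $T^\top\Sigma T\preceq\mathbb E_\alpha yy^\top$, and equality holds at zero loss. Whitening and zero loss together thus give the law of [2]. Either one alone still constrains the curve.

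**Theorem 1.** *Under Assumption 1, suppose that the inputs are whitened at each $\alpha$, or that the minimum loss is zero. Then $\lambda^{L/(L-1)}$ is convex in $\alpha$, so no zigzag has more than two swings.*

## 3 Raw Inputs

**Theorem 2.** *Let $\varphi:[1/C,1]\to(0,\infty)$ be continuous and let $\varepsilon>0$. There is a sweep for which, under Assumption 1,*
$$|\lambda(\alpha)-\varphi(\alpha)|\le\varepsilon\qquad\text{for all }\alpha\in[1/C,1).$$
*Moreover, one linear map fits every label to within $\varepsilon$, the norm $\|\Sigma\|_2$ does not depend on $\alpha$, and $\alpha/(1+\varepsilon^2)\le\gamma\le\alpha$.*

Hence, the same dataset follows $L\alpha^{1-1/L}$ almost exactly after whitening, and an arbitrary prescribed curve before it. In particular, "zero loss" in Theorem 1 cannot be relaxed to "small loss".

The construction adds features that have mean zero in every class but correlate with a small error in a useful feature. OLS uses each one to cancel part of this error, once class 1 is frequent enough. When the added features are nearly collinear, their contributions to $\|T\|_2$ can be made to reinforce or cancel one another. The next section quantifies how much collinearity is needed.

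## 4 Dependence on Conditioning

Let $N_\rho(\kappa,R)$ be the largest number of swings in a $\rho$-zigzag, over all sweeps in all dimensions, subject to
$$\operatorname{cond}(\Sigma)\le\kappa\quad\text{and}\quad t\le R\qquad\text{at each }\alpha_k .$$
We allow $R=\infty$. Define
$$K=\ln\kappa,\qquad U=\min\{\ln R,\,2K\},\qquad \Lambda=\frac{U\,(K-U/4)}{\pi^2}.$$

**Theorem 3.** *Fix $L,C\ge2$ and $\rho>1$. Under Assumption 1, as $\kappa\to\infty$ and uniformly over $R\in[2,\infty]$,*
$$(1-o(1))\,\Lambda\ \le\ N_\rho(\kappa,R)\ \le\ O(\Lambda).$$
*If $\rho>LC$, then $N_\rho(\kappa,R)=(1+o(1))\Lambda$ as $\min\{\kappa,R\}\to\infty$. In particular,*
$$N_\rho(\kappa,\infty)=(1+o(1))\,\frac{\ln^2\kappa}{\pi^2}.$$
*For any fixed $\varepsilon>0$, the lower bound is attained in dimension $O(\Lambda)$, with labels that one linear map fits to within $\varepsilon$.*

For $\rho\le LC$, the theorem determines the order of growth but not the constant. It is a worst-case statement, and we do not claim that natural datasets attain it.

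**Dependence on features.** A condition number of $e^{(\pi+o(1))\sqrt N}$ is necessary and sufficient for $N$ large swings. The upper bound does not involve the dimension. Its proof uses only first and second moments, so it also covers arbitrary square-integrable class distributions.

**Dependence on labels.** Imbalance ratios beyond $\kappa^2$ add nothing to the leading term. If $\alpha$ is confined to a fixed range $[1/C,\bar\alpha]$ whose largest imbalance ratio is at least 2, the count falls to $\Theta(\ln\kappa)$.

**Dependence on dataset size.** Training sets with at most $n$ samples have $t\le n$, and so allow $O(\ln n\,\ln\kappa)$ swings.

**Ablations.** Our examples do not need a balanced initialization. Once the inputs are scaled down enough, every zigzag persists for gradient flow from any fixed initialization, provided the flow reaches a global minimizer (Appendix B.1). The choice of minimizer does matter. On the sweeps of Theorem 2, the flattest minimizers stay within a factor $2(1+\varepsilon^2)$ of a constant multiple of $\alpha^{1-1/L}$ (Appendix B.2).

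## References

[1] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

[2] J. Singh, E. Monzio Compagnoni, A. Orvieto. How the Hessian-spectrum of neural networks depends on data. arXiv:2607.13631, 2026.

[3] R. Mulayoff, T. Michaeli. Unique properties of flat minima in deep networks. ICML, 2020.

[4] P. Marion, L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. NeurIPS, 2024.

[5] G. Yoo, M. Song, C. Yun. Understanding sharpness dynamics in NN training with a minimalist example. ICML, 2025.

[6] Y. Fang, V. D. Calhoun, Y. Bi. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.

[7] M. Bolshim, A. Kugaevskikh. Effect of class proportion shifts on classifier curvature. arXiv:2611.34702, 2026.

[8] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. NeurIPS, 2021.

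[9] A. Edelman, E. Kostlan. How many zeros of a random polynomial are real? Bull. Amer. Math. Soc. 32, 1995.

[10] D. J. Newman. Rational approximation to $|x|$. Michigan Math. J. 11, 1964.

[11] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[12] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## Appendix A: Omitted Proofs

### A.1 Convexity

**Proof of Theorem 1.** Maximizing over $w$ first shows that
$$\gamma=\max_{\|v\|=1}\ \max_{w\in\mathbb R^d}\ \mathbb E_\alpha\big[2(v^\top y)(w^\top x)-(w^\top x)^2\big].$$
This is a maximum of affine functions of $\alpha$, which settles the whitened case. At zero loss, $T$ fits every sample, so $T$ and $H$ do not depend on $\alpha$. Then $\lambda$ is a constant multiple of $\lambda_{\max}(H^{1/2}\Sigma H^{1/2})$. This is convex because $\Sigma$ is affine in $\alpha$, and so is its power $L/(L-1)$. ∎

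### A.2 Prescribing the Curve

Write $\sigma(u)=1/(1+e^{-u})$, and use (1) to define $S$ and $T$ for all real $u$.

**Lemma 4.** *Let $r(u)=\sum_{j=1}^pq_j\,\sigma(u-s_j)$ with real $q_j,s_j$. Let $0<\varepsilon\le\frac12$ and $\Delta\ge0$. There is a sweep in dimension $C+p+1$, whose labels one linear map fits to within $\varepsilon$, such that for all real $u$,*
$$\frac{|r(u)|}{1+\varepsilon^2}\le e^{-\Delta/2}\,\|T(u+\Delta)\|_2\le|r(u)|+2, \tag{4}$$
$$\operatorname{cond}S(u+\Delta)\le16C\Big(e^{|u|}+\max_je^{|s_j|}+\frac p{\varepsilon^2}\sum_jq_j^2e^{|s_j|}\Big). \tag{5}$$
*If $\Delta=0$, then also $\|\Sigma\|_2=4$ and $\gamma\ge\alpha/(1+\varepsilon^2)$.*

**Proof.** First take $\Delta=0$. Set
$$a_j=\min\{1,e^{-s_j}\},\quad b_j=\min\{1,e^{s_j}\},\quad g=\frac{\sqrt p}{\varepsilon}\,q,\quad V=(I+gg^\top)^{-1/2}.$$
Each class has $4p$ inputs in $\mathbb R^C\times\mathbb R^p\times\mathbb R$, indexed by $j\le p$ and signs $\omega,\omega'$:
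$$\begin{aligned}
\text{class }1:&\quad\big((1-\varepsilon\omega\sqrt{a_j})\,e_1,\ \ \omega\sqrt{pa_j}\,Ve_j,\ \ 2\omega'\big),\\
\text{class }c\ge2:&\quad\big(e_c,\ \ \omega\sqrt{pb_j/(C-1)}\,Ve_j,\ \ 2\omega'\big).
\end{aligned}$$
The first block is within $\varepsilon$ of the label, and $\mu_c=(e_c,0,0)$. For $w=(\beta,V^{-1}v,\zeta)$ and $t=e^u$, averaging over $j$ and the signs gives
$$w^\top Sw=t\beta_1^2+\sum_{c\ge2}\beta_c^2+\sum_j\Big[ta_j\Big(v_j-\frac{\varepsilon\beta_1}{\sqrt p}\Big)^2+b_jv_j^2\Big]+4(t+C-1)\zeta^2, \tag{6}$$
while $\|w\|^2=\|\beta\|^2+\|v\|^2+(g^\top v)^2+\zeta^2$.

*The OLS solution.* For $c\ge2$, column $c$ of $T$ minimizes $w^\top Sw-2\beta_c$, so it equals $(e_c,0,0)$. The first column $T_1$ minimizes $w^\top Sw-2t\beta_1$. Since $b_j/a_j=e^{s_j}$, its only nonzero coordinates are
$$v_j=\frac{\varepsilon\beta_1}{\sqrt p}\,\sigma(u-s_j),\qquad \beta_1=\Big(1+\frac{\varepsilon^2}p\sum_j\frac{a_jb_j}{ta_j+b_j}\Big)^{-1}\in\Big[\frac1{1+\varepsilon^2},1\Big].$$
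Thus $g^\top v=\beta_1r(u)$ and $\|v\|\le\varepsilon$. The columns of $T$ are orthogonal, so (4) follows. Also, $\gamma\ge T_1^\top\Sigma T_1=\alpha\beta_1$.

*The spectrum.* The terms of (6) without $\zeta$ sum to at most $(2t+1)(\|\beta\|^2+\|v\|^2)$. Hence $\|S\|_2=4(t+C-1)$ and $\|\Sigma\|_2=4$. In the other direction, $(x-y)^2\ge x^2/2-y^2$ yields
$$w^\top Sw\ge\frac{t+1}4\Big(e^{-|u|}\|\beta\|^2+\sum_je^{-|s_j|}v_j^2+\zeta^2\Big).$$
By Cauchy–Schwarz,
$$\|v\|^2+(g^\top v)^2\le\Big(\max_je^{|s_j|}+\sum_jg_j^2e^{|s_j|}\Big)\sum_je^{-|s_j|}v_j^2 .$$
Together with $t+C-1\le C(t+1)$, these prove (5).

*The shift.* For general $\Delta$, multiply the inputs of class 1 by $e^{-\Delta/2}$. The new $S(u+\Delta)$ is the old $S(u)$. The new $T(u+\Delta)$ is the old $T(u)$ with its first column multiplied by $e^{\Delta/2}$. So (4) and (5) still hold. The labels are fitted by the first block after its first coordinate is multiplied by $e^{\Delta/2}$. ∎

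**Proof of Theorem 2.** We first refine (3), as is done for one output in [5]. Let $w=\Sigma^{1/2}v$ with $\|v\|=1$, so that $\|w\|^2\le\|\Sigma\|_2$ and $\|T^\top w\|^2\le\gamma\le1$. For $0<a<1$, concavity of $x^a$ gives
$$w^\top(TT^\top)^aw\le\|w\|^{2-2a}\|T^\top w\|^{2a}\le\|\Sigma\|_2^{1-a}.$$
Therefore, by (2),
$$1\le\frac{\lambda}{\|\Sigma\|_2\|T\|_2^{2-2/L}}\le\sum_{k=0}^{L-1}\big(\|\Sigma\|_2\|T\|_2^2\big)^{-k/L}. \tag{7}$$

Next, parametrize $\alpha\in[1/C,1]$ by $x=1/(1+t)\in[0,\frac12]$. Then
$$\sigma(u-s)=\frac{1-x}{1+(e^s-1)x}.$$
Differentiating in $e^s$ at $s=0$ shows that the closed span of these functions contains every $(1-x)x^k$. By Weierstrass's theorem, the span is dense in $C[0,\frac12]$.

Choose a positive $r_1$ in the span that approximates $\varphi^{L/(2L-2)}$. Apply Lemma 4 to $r=mr_1$, with $\Delta=0$ and a tolerance $\varepsilon'\le\varepsilon$. By (4) and (7), $\lambda/(4m^{2-2/L})$ is uniformly within $\varepsilon$ of $\varphi$ once the approximation is fine enough, $\varepsilon'$ is small and $m$ is large.

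Finally, multiplying all inputs by $\theta$ multiplies $\lambda$ by $\theta^{2/L}$ and preserves the other conclusions. Take $\theta^{2/L}=1/(4m^{2-2/L})$. ∎

### A.3 Constructing Many Swings

**Proof of Theorem 3 (lower bound).** Fix $0<\delta<\frac18$ and $0<\varepsilon\le\frac12$. Constants in this proof may depend on $\delta,\varepsilon,L,C,\rho$. Put
$$K_1=(1-4\delta)K,\qquad K_2=(1-3\delta)K,\qquad M=1+12L\rho.$$

*Step 1: an oscillating function.* The principal root $\langle z\rangle=\sqrt{z^2+16}$ is holomorphic for $|\operatorname{Im}z|<4$, and $\langle s+iv\rangle=|s|+O(1)$ for $|v|\le\pi$. Define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'(z)=\frac1{2\pi}\Big(\frac{\langle z-K_1\rangle+\langle z+K_1\rangle}2-\langle z\rangle\Big).$$
It is real on $\mathbb R$, and for $|v|\le\pi$,
$$\Phi'(s+iv)=\frac{(K_1-|s|)_+}{2\pi}+O(1),\qquad|\operatorname{Im}\Phi(s+iv)|\le\frac{(K_1-|s|)_+}2+O(1).$$
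Let $r_0(z)=Me^{\delta K_1}\cos\Phi(z)/\cosh(\delta z)$. Since $|\cosh\delta(s+iv)|\ge\cos(\delta\pi)\cosh(\delta s)$,
$$|r_0(s+iv)|=O\Big(\exp\big[\delta(K_1-|s|)+\tfrac12(K_1-|s|)_+\big]\Big). \tag{8}$$

On $J=\{u:|u|\le(1-5\delta)U/2\}$ we have $\Phi'\ge\delta K/(2\pi)-O(1)$. Let $u_0<\dots<u_N$ be the points of $J$ at which $\Phi\in\frac\pi2\mathbb Z$. For large $K$, consecutive points are at most 1 apart, $N=O(\Lambda)$, and
$$N\ge\frac2\pi\int_J\Phi'-2\ge(1-5\delta)^2\Lambda-O(U+1). \tag{9}$$
The values $|r_0(u_k)|$ are alternately zero and at least $M$.

*Step 2: a sum of logistic functions.* Integrate $r_0(z)/(1-e^{z-u})$ around the strip $|\operatorname{Im}z|\le\pi$. The only pole is $z=u$, and the vertical sides contribute nothing by (8). The residue theorem gives
$$r_0(u)=\int_{\mathbb R}q(s)\,\sigma(u-s)\,ds,\qquad q(s)=\frac1\pi\operatorname{Im}r_0(s+i\pi).$$
By (8), restricting the integral to $|s|\le K_2$ changes it by $O(e^{-\delta^2K})$, which is at most 1 for large $K$. Moreover,
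$$\Omega:=\int_{-K_2}^{K_2}|q(s)|\,e^{|s|/2}\,ds=O\big(Ke^{\delta K+K_2/2}\big)=O\big(Ke^{(1-\delta)K/2}\big).$$

The vector of restricted integrals at $u_0,\dots,u_N$ lies in the convex hull of the compact set
$$\big\{\pm\Omega e^{-|s|/2}\,(\sigma(u_k-s))_{k=0}^N:\ |s|\le K_2\big\}\subset\mathbb R^{N+1}.$$
Carathéodory's theorem then supplies $r(u)=\sum_{j=1}^pq_j\sigma(u-s_j)$ with
$$p\le N+2,\qquad|s_j|\le K_2,\qquad\sum_j|q_j|e^{|s_j|/2}\le\Omega,\qquad|r(u_k)-r_0(u_k)|\le1 .$$

*Step 3: the dataset.* Apply Lemma 4 with $\Delta=U/2$. The points $u_k+\Delta$ lie in $[0,\ln R]$. By (5), the condition number at each of them is $O(K^4e^{(1-\delta)K})$, which is at most $\kappa$ for large $K$.

By (4), $e^{-\Delta/2}\|T\|_2$ is alternately at most $3$ and at least $\frac45(M-1)=9.6L\rho$. Between consecutive points, $\|\Sigma\|_2$ changes by a factor of at most $e$. By (3), each peak of $\lambda$ therefore exceeds its neighbors by a factor of at least
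$$\frac{(3.2L\rho)^{2-2/L}}{eL}>\rho .$$
This is a $\rho$-zigzag with $N$ swings, in dimension $O(\Lambda)$. Since $U+1=O(\Lambda/K)$ and $\delta$ is arbitrary, (9) completes the proof. ∎

### A.4 Bounding the Number of Swings

If $A=0$ or $B=0$, then $T$ is constant and $\lambda$ is monotone. Otherwise, put
$$u_*=\ln\frac{\|B\|_2}{\|A\|_2},\qquad\tau(u)=(K-|u-u_*|)_+ .$$
Since $\|S(u)\|_2\ge\max\{e^u\|A\|_2,\|B\|_2\}$, the condition $\operatorname{cond}S(u)\le\kappa$ implies
$$\chi(u):=\frac{\min\{e^u\|A\|_2,\|B\|_2\}}{\lambda_{\min}(S(u))}\le e^{K-|u-u_*|}. \tag{10}$$
We first bound the growth of the OLS solution at complex class weights.

**Lemma 5.** *$T$ is holomorphic for $|\operatorname{Im}z|<\pi$. If $\operatorname{cond}S(u)\le\kappa$, then for all real $s$ and $|v|<\pi$,*
$$\|T(u+s+iv)\|_F\le\frac3{\cos(v/2)}\,e^{3|s|+\tau(u)/2}\,\|T(u)\|_F .$$

**Proof.** Write $w=s+iv$, $z=u+w$ and $S=S(u)$. The matrix $S^{-1/2}S(z)S^{-1/2}$ is normal, with eigenvalues $e^wa+1-a$ for numbers $a\in[0,1]$. After multiplication by $e^{-iv/2}$, each has real part at least $e^{-|s|}\cos(v/2)$. So $S(z)$ is invertible, and for $0\preceq D\preceq S$,
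$$\|S(z)^{-1}D\|_2\le\frac{e^{|s|}}{\cos(v/2)}\sqrt{\frac{\|D\|_2}{\lambda_{\min}(S)}},$$
where we used $\|S^{-1/2}D^{1/2}\|_2\le1$. Now
$$S(z)^{-1}S=I-(e^w-1)S(z)^{-1}e^uA=e^{-w}I+(1-e^{-w})S(z)^{-1}B .$$
The better of these two expressions gives
$$\|S(z)^{-1}S\|_2\le e^{|s|}+\frac{2e^{2|s|}\sqrt{\chi(u)}}{\cos(v/2)}.$$
By (1), $T(z)=S(z)^{-1}S\,T(u)\operatorname{diag}(e^w,1,\dots,1)$, and (10) finishes the proof. ∎

Such a growth bound limits the total angle through which a curve can turn.

**Lemma 6.** *Let $\pi/2\le b\le\pi$. Let $F$ be a vector-valued function, holomorphic near the strip $|\operatorname{Im}z|\le b$, and real and nonzero on $\mathbb R$. Let $J$ be a compact interval and $h:J\to[0,\bar h]$ continuous. Suppose that*
$$\|F(u+s+iv)\|\le e^{h(u)+6|s|}\,\|F(u)\|\qquad(u\in J,\ s\in\mathbb R,\ |v|\le b).$$
*Then any points $u_0<\dots<u_m$ of $J$ satisfy, with an absolute implied constant,*
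$$\sum_k\angle\big(F(u_{k-1}),F(u_k)\big)\le\frac1b\int_Jh+O(\bar h+|J|+1).$$

**Proof.** Let $f=\xi^\top F$ for a real standard Gaussian vector $\xi$, and let $\nu$ be the expected counting measure of the real zeros of $f$. The signs of $f(u_{k-1})$ and $f(u_k)$ differ with probability $\angle(F(u_{k-1}),F(u_k))/\pi$. So the sum of the angles is at most $\pi\nu(J)$.

For $u\in J$, map the strip to the unit disc by $\zeta=\tanh(\pi(z-u)/4b)$. The function $(1-\zeta^2)^{13}f$ is continuous on the closed disc, and $\ln|1-\zeta^2|$ has mean zero on the circle. Jensen's inequality for analytic functions and the symmetry $|f(\bar z)|=|f(z)|$ give
$$\sum_{x\in\mathbb R:\,f(x)=0}G(u-x)\le\int P(s)\ln|f(u+s+ib)|\,ds-\ln|f(u)|,$$
where
$$G(s)=\ln\coth\frac{\pi|s|}{4b},\quad P(s)=\frac1{2b\cosh(\pi s/2b)},\qquad\int G=\pi b,\quad\int P=1 .$$
Let $\Gamma=\ln\|F\|$. We have $\mathbb E\ln|f(z)|\le\Gamma(z)$ everywhere, and $\mathbb E\ln|f(u)|\ge\Gamma(u)-1$ for real $u$. Hence
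$$(G*\nu)(u)\le1+\int P(s)\big[\Gamma(u+s+ib)-\Gamma(u)\big]\,ds. \tag{11}$$

The bracket is always at most $\bar h+6|s|$. So (11) first shows that $\nu([u-1,u+1])=O(\bar h+1)$ for every $u\in J$.

When $u+s\in J$, the bracket is also at most $h(u+s)+\Gamma(u+s)-\Gamma(u)$. Integrate (11) over $u\in J$, using this second bound whenever it applies. The differences of $\Gamma$ integrate to zero because $P$ is even. For each $s$, the set of $u\in J$ with $u+s\notin J$ has length at most $|s|$. Therefore
$$\int_JG*\nu\le|J|+\int_Jh+\int P(s)\,|s|\,(\bar h+6|s|)\,ds=\int_Jh+O(\bar h+|J|+1).$$

For $x\in J$ we have $\int_JG(u-x)\,du\ge\pi b-O(e^{-\operatorname{dist}(x,\partial J)/2})$. The bound on $\nu$ over short intervals then gives
$$\pi b\,\nu(J)\le\int_JG*\nu+O(\bar h+1),$$
which proves the lemma. ∎

**Proof of Theorem 3 (upper bounds).** Constants may depend on $L,C,\rho$, but not on the sweep or its dimension. Take an admissible $\rho$-zigzag. Between its endpoints, $S(u)$ is a convex combination of the two endpoint matrices, so $\operatorname{cond}S(u)\le\kappa$ throughout.

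*Step 1: a proxy for the sharpness.* Let $\psi=\|\Sigma\|_2\|T\|_F^{2-2/L}$. By (3), $1/C\le\lambda/\psi\le L$. With $\hat T=T/\|T\|_F$, equation (2) reads
$$\frac\lambda\psi=\|\hat T\|_2^{2-2/L}\,\frac{\lambda_{\max}(H^{1/2}SH^{1/2})}{\|S\|_2}.$$
Here $\|\hat T\|_2\ge C^{-1/2}$ and $H\succeq I$. For positive semidefinite $X,Y$ and $0<a<1$, we have $\|X^a-Y^a\|_2\le\|X-Y\|_2^a$ [12, Theorem X.1.1]. Thus $H$ is uniformly continuous in $\hat T$, with a modulus independent of the dimension.

Call $u,u'$ *close* if $\angle(T(u),T(u'))\le\delta_0$ in the Frobenius inner product, and
$$e^{-\delta_0}S(u)\preceq\theta S(u')\preceq e^{\delta_0}S(u)\quad\text{for some }\theta>0 .$$
For a small enough constant $\delta_0$, the values of $\lambda/\psi$ at close points differ by a factor of at most $\rho^{1/3}$. Across a swing with close endpoints, $\psi$ therefore moves in the same direction as $\lambda$, by a factor of at least $\rho^{2/3}$.

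*Step 2: the tails.* Consider the two regions $|u-u_*|\ge K+c_0$, for a large constant $c_0$. Put $\tilde S=e^uA$ in the right region and $\tilde S=B$ in the left one. By (10), $(1-e^{-c_0})S\preceq\tilde S\preceq S$. The matrix $\tilde T=\tilde S^{-1}[e^u\mu_1,\mu_2,\dots,\mu_C]$ satisfies
$$\|T-\tilde T\|_F=\|S^{-1}(S-\tilde S)\tilde T\|_F\le e^{-c_0}\|\tilde T\|_F .$$
In each region, $\tilde T$ is a positive combination of two fixed orthogonal matrices, and its direction moves monotonically through at most a right angle. For large $c_0$, all but $O(1)$ swings in the region thus have close endpoints.

Also for large $c_0$, $\psi$ is within a factor $\rho^{1/4}$ of
$$\tilde\psi=\frac{\|\tilde S\|_2\|\tilde T\|_F^{2-2/L}}{t+C-1}=\frac{t^{a_0}(a_1t^2+a_2)^{1-1/L}}{t+C-1},$$
where $a_0,a_1,a_2$ are constant in each region. So $\tilde\psi$ follows $\lambda$ across every swing with close endpoints. But the derivative of $\ln\tilde\psi$ in $t$ has a numerator of degree at most three, and changes sign at most three times. The tails therefore contain $O(1)$ swings.

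*Step 3: turning in the center.* Let $J$ be the interval spanned by the remaining points of the zigzag. Then $|J|\le\min\{\ln R,\,2K+2c_0\}$, and
$$\int_J\tau\le\int_{-U/2}^{U/2}(K-|s|)\,ds=\pi^2\Lambda .$$
Note that $\Lambda\ge UK/(2\pi^2)$, so $K=O(\Lambda)$.

We apply Lemma 6 twice. With $F=T$ and $b=\pi/2$, Lemma 5 shows that $T$ turns through a total angle $O(\Lambda)$ on $J$.

Next, let $Q(z)=\sum_{i,c}T_{ic}(z)^2$. This function is holomorphic, satisfies $|Q|\le\|T\|_F^2$, and equals $\|T\|_F^2$ on $\mathbb R$. Fix a small $\eta>0$, and take $F=(Q,Q')$ and $b=\pi-2\eta$. Lemma 5 and Cauchy's estimate on discs of radius $\eta$ allow $h=\tau+O_\eta(1)$. Hence the total variation of $\arctan(Q'/Q)$ on $J$ is at most
$$\frac{\pi^2\Lambda}{\pi-2\eta}+O_\eta(K). \tag{12}$$

*Step 4: counting.* Put $\rho_1=\rho/(LC)$ if $\rho>LC$, and $\rho_1=\rho^{2/3}$ otherwise. Fix $0<\delta<\min\{\delta_0,\ln\rho_1\}$. Call a swing in $J$ *regular* if its length in $u$ is at most $\delta$ and $\psi$ moves in the direction of $\lambda$ by a factor of at least $\rho_1$. Let $N'$ count the other swings in $J$.

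- If $\rho>LC$, the bounds $1/C\le\lambda/\psi\le L$ make every swing of length at most $\delta$ regular. So $N'\le|J|/\delta=O_\delta(K)$.
- If $\rho\le LC$, an irregular swing is longer than $\delta$ or turns $T$ by more than $\delta_0$. So $N'=O_\delta(\Lambda)$ by Step 3.

We have $\ln\psi=\ln\|\Sigma\|_2+(1-1/L)\ln Q$, and the first term is 1-Lipschitz. By the mean value theorem, each regular swing contains a point where $Q'/Q$ has the sign of the swing and magnitude at least
$$m_\delta=\frac{\ln\rho_1-\delta}{\delta}.$$
Between the points chosen in two consecutive regular swings, $\arctan(Q'/Q)$ varies by at least $2\arctan m_\delta$. By (12) and Step 2, the total number of swings satisfies
$$N\le\frac{\pi^2\Lambda}{(\pi-2\eta)\cdot2\arctan m_\delta}+2N'+O_{\eta,\delta}(K).$$

Fixing $\eta$ and $\delta$ gives $N=O(\Lambda)$ for every $\rho>1$. If $\rho>LC$ and $\min\{\kappa,R\}\to\infty$, then $U\to\infty$, and the last two terms are $o(\Lambda)$. Letting $\eta,\delta\to0$ afterwards gives $N\le(1+o(1))\Lambda$. ∎

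## Appendix B: Other Results

### B.1 Unbalanced Initialization

**Lemma 7.** *Fix a sweep, a proportion $\alpha$ and an initialization, and multiply all inputs by $\theta>0$. Whenever gradient flow converges to a global minimizer, its limit has sharpness $\theta^{2/L}(\lambda(\alpha)+o(1))$ as $\theta\to0$.*

**Proof.** The flow conserves the differences $W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ [11]. The rescaled limit $\theta^{1/L}W_{1:L}$ is therefore a global minimizer of the original loss, with differences $O(\theta^{2/L})$. Its Hessian is $\theta^{-2/L}$ times the one in question.

It remains to use the continuity of sharpness at balance, also noted in [6]. The rescaled limits are bounded. Otherwise, normalizing and passing to a subsequence would give a nonzero balanced network with zero product. This is impossible, since balance implies $\|W_L\cdots W_1\|_2=\|W_\ell\|_2^L$ for every $\ell$. Every limit point as $\theta\to0$ satisfies Assumption 1, and so has sharpness $\lambda(\alpha)$. ∎

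A zigzag consists of finitely many strict inequalities, so it persists for all small $\theta$.

### B.2 Flattest Minimizers

By [6, Theorem 1], the least sharpness over all global minimizers is, in our normalization,
$$\lambda_{\mathrm{flat}}=L\max_{\|v\|=1}\|\Sigma^{1/2}v\|^{2/L}\,\|T^\top\Sigma^{1/2}v\|^{2-2/L}.$$
Choose unit vectors maximizing the two norms separately, with nonnegative inner product. Their normalized sum has inner product at least $1/\sqrt2$ with each. Hence
$$\frac L2\,\|\Sigma\|_2^{1/L}\gamma^{1-1/L}\le\lambda_{\mathrm{flat}}\le L\,\|\Sigma\|_2^{1/L}\gamma^{1-1/L}.$$
On the sweeps of Theorem 2, $\|\Sigma\|_2$ is constant and $\alpha/(1+\varepsilon^2)\le\gamma\le\alpha$, which gives the claim made in Section 4.
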